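# Learning Transformation Synchronization under Exchangeable Noise on View Graphs of Growing Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformation synchronization corrects the relative poses that a pairwise matcher estimates between scans. The errors of a matcher are correlated, because all pairs that contain a scan inherit its defects. Huang et al. proposed to learn this noise pattern from data. We prove that an asymptotically optimal synchronizer can be learned in polynomial time. We assume that scans and measurements are exchangeable, that the view graph is fixed independently of them, and that its average degree tends to infinity, however slowly. We assume nothing about the outlier rate, connectivity, expansion or short cycles.

Given a growing number of annotated scenes, our average error over the edges is asymptotically at most the Bayes error of an infinite complete bipartite scene. No smaller bound holds for all view graphs. If the random-walk spectrum of the view graphs stays away from $-1$, we match the Bayes estimator that sees every pair. The main step is a finite-sample reduction: without knowing the noise pattern, one can simulate a small, densely matched scene around most edges. We also give noise patterns on which our error vanishes while all reweighting schemes, and all losses of a given order, fail.

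## 1. Introduction

Multi-view registration and structure from motion start from relative poses computed for pairs of scans or images. Many of these estimates are wrong. Transformation synchronization repairs them by exploiting the redundancy of the view graph, whose edges are the pairs that were matched.

Most guarantees for this task assume either independent errors [1, 25] or a limited amount of adversarial corruption [9, 15, 18]. Huang et al. [10] pointed out that real data fits neither assumption. Most inputs may be wrong, and the errors are strongly dependent, since up to $n^2$ measurements come from only $n$ scans. They trained a network to reweight the edges of a spectral synchronization layer, thereby learning a loss suited to the dataset. Their experiments show large gains, but their recovery analysis covers a fixed truncation rule with few outliers. This leaves their central question open: can synchronization be learned under correlated noise, and how accurately?

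In this paper, we answer this question for exchangeable noise on view graphs that are fixed independently of the scans and have growing average degree. Each scan carries a hidden state, and the matcher's output depends in an arbitrary, unknown way on the scene and the two states involved.

* **Sparse view graphs simulate dense ones (Theorem 1).** Around a typical edge, a polynomial-time procedure generates the measurements of a $k$-scan complete bipartite scene, to finite precision. Their joint law with the true relative pose is nearly correct. If the graph is spectrally far from bipartite, it generates a complete scene. The bound is uniform over noise models and does not depend on $n$.
* **The optimal synchronizer is learnable (Theorem 2).** For every such noise model, our learner asymptotically attains the best edge error that can be guaranteed on all view graphs. On graphs that are bipartite or spectrally far from bipartite, it attains the Bayes error. One annotated scene suffices if all scenes share a noise pattern.
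* **Weights and losses do not suffice (Proposition 5).** There are noise models with zero optimal error on which no choice of weights improves the input.

The constants are large, and we make no claim about practical performance.

## 2. Related Works

Existing recovery results for synchronization mostly fall into two categories. The first assumes independent noise, on random graphs [25] or grids [1]. The second bounds the corruption deterministically, through degrees, triangles or operator norms [9, 10, 15, 18, 27]. Shi et al. [21] study particular models of node-centered corruption. Learned synchronizers [7, 10, 13] have been evaluated mainly by experiment. To our knowledge, no earlier result gives an optimal synchronizer for general correlated noise.

Our approach is closest to work on latent variable models for graphs. Xu et al. [26] infer edge label distributions in such models, and Borgs et al. [4] estimate sparse graphons. Borgs et al. [5] complete matrices using products along paths, an idea that we also use. Tang et al. [24] prove universal consistency for classifying vertices within a single graph. These works sample the observed pairs at random. In contrast, our view graph is arbitrary, so completing the whole matrix is generally impossible.

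The use of Grothendieck's inequality to remove independent noise comes from [8, 17, 22]. Among these, [17] treats correlation clustering on arbitrary graphs. We additionally need to predict unobserved pairs, from statistics whose noise is dependent. We also use the counting and coupling arguments of graph limit theory [11, 16]. Theorem 2 is in the spirit of Stone's universal consistency theorem [23].

## 3. Problem Statement and Approach Overview

### 3.1. Problem Statement

**Noise model.** Let $\omega$ describe the scene, let $Z_1,Z_2,\dots$ be i.i.d. scan states, and let $\xi_{ij}=\xi_{ji}$ be i.i.d. pair variables. All are independent, hidden, and take values in standard Borel spaces. The poses and measurements are

$$T_i=T(\omega,Z_i)=(R_i,t_i)\in SE(3),\qquad Y_{ij}=F(\omega,Z_i,Z_j,\xi_{ij}),\tag{1}$$

where $T$ and $F$ are unknown measurable maps. The measurement $Y_{ij}$ is a binary sequence. It encodes whatever is computed for the pair, such as estimated transformations, alignment features or a failure flag. It records both orders of the pair, so $Y_{ij}$ determines $Y_{ji}$.

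By the Aldous–Hoover theorem [12], every infinite family of poses and measurements whose law is invariant under renaming the scans has the form (1).

**View graph.** We observe $Y_{ij}$ on the edges of a fixed simple graph with $n$ vertices, $m$ edges, degrees $d_i\ge1$, and average degree $2m/n\ge d$. An adversary who sees all variables in (1), but not our random choices, may alter $\eta m$ edges. The bounds $d$ and $\eta$ are known.

Let $P$ be the transition matrix of the simple random walk, and let $\pi_i=d_i/2m$. Put

$$\delta=d^{-1/2}+\eta,\qquad \gamma=1+\lambda_{\min}(P)\in[0,1].$$

Thus $\gamma=0$ exactly when some component is bipartite. A lower bound on $\gamma$ does not require expansion. For example, if every edge lies in between $t$ and $ct$ triangles, with $t\ge1$, then $\gamma\ge1/(2c)$. This follows by summing $(x+y)^2+(y+z)^2+(z+x)^2\ge x^2+y^2+z^2$ over the triangles.

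**Error and benchmarks.** Let $T^\star_{ij}=T_jT_i^{-1}$ and $\ell(T,T')=\min(1,\|T-T'\|_F)$. The error of estimates $\hat T_{ij}$ is

$$\mathrm{err}=\mathbb E\,\ell(\hat T_{ij},T^\star_{ij}),$$

where $(i,j)$ is a uniformly random directed edge. We use two *modes*, each with a set of pairs on $k$ scans:

$$\mathcal P_k^{\rm all}=\{(s,t):s<t\le k\},\qquad \mathcal P_k^{\rm bip}=\{(s,t):s,t\le k,\ s\text{ odd},\ t\text{ even}\}.$$

Let $r^{\rm all}\le r^{\rm bip}$ be the infima of $\mathbb E\,\ell(f,T_{12}^\star)$ over all measurable functions $f$ of $(Y_{st})_{(s,t)\in\mathcal P_\infty}$. These are the errors of oracles that know the noise model, see infinitely many scans, and have unlimited time.

**Remark 1.** For rotation synchronization, the poses need not be random. Suppose the input is $R_jN_{ij}R_i^T$, where the errors $N_{ij}$ and any features follow (1), and the $R_i$ are arbitrary. Rotating each local frame by an independent Haar rotation produces an instance of (1) and preserves $\ell$. The true rotations may therefore depend on the view graph in any way.

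### 3.2. Approach Overview

On a small, fully matched scene, learning to synchronize is an ordinary supervised problem. The difficulty is that the view graph may contain no such scene, and indeed no short cycle. We therefore generate the missing measurements.

A *denoising layer* fits a semidefinite model to products of measurements along walks of length three. This estimates the cube of the unknown noise operator on pairs near an edge. A *completion module* takes a local cube root and samples a small scene from it. A predictor trained on these scenes then outputs the corrected relative pose.

## 4. Approach

Section 4.1 introduces the denoising layer, Section 4.2 the completion module, and Section 4.3 the training procedure. In the first two, measurements are quantized to $q$ labels. Proofs are deferred to Appendix B. Throughout, $C$ denotes absolute constants and $\|\cdot\|$ is the operator norm.

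### 4.1. Denoising Layer

We process each label $y$ separately. Define

$$B_{ij}=\tfrac{1+\mathrm i}{2}\,\mathbf 1\{Y_{ij}=y\}+\tfrac{1-\mathrm i}{2}\,\mathbf 1\{Y_{ji}=y\}.$$

Then $B_{ji}=\overline{B_{ij}}$, $|B_{ij}|\le1$, and $\operatorname{Re}B_{ij}+\operatorname{Im}B_{ij}=\mathbf 1\{Y_{ij}=y\}$.

Let $v_0,v_1,v_2,v_3$ be a stationary random walk. Let $\Pi$ be the product $B_{v_0v_1}B_{v_1v_2}B_{v_2v_3}$, computed from the possibly altered input. The layer solves

$$\min\ \ \mathbb E_{\rm walk}\big|\Pi-(X^+-X^-)_{v_0v_3}\big|^2+\sqrt\delta\,\sum_i\pi_i(X^+_{ii}+X^-_{ii})\tag{2}$$

to additive accuracy $\delta$, over Hermitian matrices $X^\pm\succeq0$ with $X^+_{ii}+X^-_{ii}\le1$. It outputs $X=X^+-X^-$.

For the analysis, fix $\omega$ and define

$$W(z,z')=\mathbb E[B_{12}\mid Z_1=z,Z_2=z'],\qquad A(z,z')=\mathbb E\big[W(z,Z_1)W(Z_1,Z_2)W(Z_2,z')\big].$$

Write $A_{ab}=A(Z_a,Z_b)$. The expectations below are over both the data and the walk.

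**Proposition 1.** *On every view graph, $\ \mathbb E|X_{v_0v_3}-A_{v_0v_3}|^2\le C\delta^{1/2}$.*

The first term of (2) involves only the endpoints of walks of length three. The trace penalty makes $X$ accurate for walks of length two as well.

**Proposition 2.** *If $\gamma>0$, then $\ \mathbb E|X_{v_0v_2}-A_{v_0v_2}|^2\le C\gamma^{-1/2}\delta^{1/40}$.*

### 4.2. Completion Module

For a complex matrix $M$, write $M^{[3]}=MM^*M$. This map is inverted by taking cube roots of the singular values. Let $K=\lceil d^{1/4}\rceil$, and let $X(y)$ be the output of (2) for label $y$.

**Algorithm 1: completion around a directed edge $(i,j)$.**

1. Form lists $I,I'$ of length $K$.
   * In mode bip, $I$ consists of independent uniform neighbors of $j$, and $I'$ of independent uniform neighbors of $i$.
   * In mode all, $I=I'$ consists of $j$ and $K-1$ independent uniform neighbors of $i$, in random order.
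2. For each $y$, solve $\hat M^{[3]}=K^{-1}X(y)_{I,I'}$. Set $\hat H(y)=K(\operatorname{Re}\hat M+\operatorname{Im}\hat M)$, taking entrywise parts.
3. Find entrywise nonnegative matrices $H(y)$ that sum to the all-ones matrix and minimize $\sum_y\|H(y)-\hat H(y)\|$, to additive accuracy $1$.
4. Let scan 1 be $i$ and scan 2 be $j$. Give scans $3,\dots,k$ independent uniform list positions, in $I$ for odd scans and in $I'$ for even scans. In mode all, scan 2 keeps the position of $j$.
5. Output a label $\hat Y_{st}$ for each $(s,t)\in\mathcal P_k$. Copy it from the input if $s=1$, or if $t=2$ in mode bip. Otherwise sample it independently, with probabilities given by the entries of the $H(y)$ at the two positions.

All copied pairs are edges of the view graph. The running time, including (2), is polynomial in $n$, $q$ and $k$.

**Theorem 1.** *Consider any noise model (1) with $q$ labels, any view graph as in Section 3.1, and $k\ge2$. Put*

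$$\varepsilon=Ck^2q^{k^2}\mu^{1/6},\qquad \mu=\begin{cases}\delta^{1/2}&\text{in mode bip},\\ \gamma^{-1/2}\delta^{1/40}&\text{in mode all, with }\gamma>0.\end{cases}$$

*Run Algorithm 1 on a uniformly random directed edge $(i,j)$. The run can be coupled with a tuple of vertices $(a_1,\dots,a_k)$ that is independent of the data and has all marginals equal to $\pi$. With probability at least $1-\varepsilon$, these vertices are distinct, $(a_1,a_2)=(i,j)$, and*

$$\hat Y_{st}=Y_{a_sa_t}\quad\text{for all }(s,t)\in\mathcal P_k.$$

The measurements $Y_{a_sa_t}$ are defined by (1) whether or not they were observed. When the $a_s$ are distinct, they have exactly the law of a $k$-scan scene. Consequently, **any estimator for $k$-scan scenes with $q$ labels transfers to the view graph with additional error at most $\varepsilon$.** This includes trained networks with finite-precision inputs.

### 4.3. Training

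The training data consists of $N$ independent scenes from (1) with known poses, independent of the test scene. Their view graphs may differ. All scenes obey the bounds $d$ and $\eta$, and $\gamma$ now denotes the smallest value over their graphs.

We keep the first $k$ bits of each measurement, so $q=2^k$. From each training scene, we obtain one example $(\hat Y,T^\star_{ij})$ by running Algorithm 1 on a random directed edge.

Fix a dense sequence $\tau_1,\tau_2,\dots$ in $SE(3)$. Let $\mathcal F_k$ be the set of maps from label patterns on $\mathcal P_k$ to $\{\tau_1,\dots,\tau_k\}$. We choose $\hat f\in\mathcal F_k$ with the least empirical loss, which can be done one pattern at a time. On each test edge we output $\hat f(\hat Y)$. We take $k=\lfloor\log\log\min(N,1/\delta)\rfloor$, or $k=2$ if this is undefined or smaller. The whole procedure runs in polynomial time.

**Theorem 2.** *Fix any noise model (1), and let $d\to\infty$, $\eta\to0$ and $N\to\infty$ at any rates.*

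1. *On arbitrary view graphs, mode bip satisfies $\limsup\mathrm{err}\le r^{\rm bip}$.*
2. *If $\gamma$ stays bounded away from zero, mode all satisfies $\limsup\mathrm{err}\le r^{\rm all}$.*
3. *Even with a known noise model and no adversary, every estimator has $\mathrm{err}\ge r^{\rm all}$ on every view graph, and $\mathrm{err}\ge r^{\rm bip}$ on every bipartite view graph.*
4. *If $T$ and $F$ do not depend on $\omega$, parts 1 and 2 hold with a single training scene, from which we draw $N=\lceil d^{1/4}\rceil$ examples.*

## 5. Analysis of Results

### 5.1. When the Error Vanishes

Suppose that $T$ and $F$ do not depend on $\omega$. Let $\mathcal K(z,z')$ be the law of $Y_{12}$ given $Z_1=z$ and $Z_2=z'$. Let $\nu_1,\nu_2$ be couplings of the law of $Z_1$ with itself, and draw $(Z_1,Z_1')\sim\nu_1$ and $(Z_2,Z_2')\sim\nu_2$ independently. We call $(\nu_1,\nu_2)$ a *hidden symmetry* if

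$$\mathcal K(Z_1,Z_2)=\mathcal K(Z_1',Z_2')\quad\text{almost surely},$$

while the two relative poses differ with positive probability.

**Proposition 3.** *In this setting, $r^{\rm bip}=0$ if and only if there is no hidden symmetry. Likewise, $r^{\rm all}=0$ if and only if there is none with $\nu_1=\nu_2$.*

For example, there is no hidden symmetry if the true relative pose is a function of $\mathcal K(Z_i,Z_j)$. This holds when the truth is the matcher's unique heaviest atom, however small its probability. Our error then vanishes on every sequence of view graphs with growing average degree.

To pass from relative to absolute poses, we assume a spectral gap and apply a standard synchronization layer to the corrected edges.

**Proposition 4.** *Suppose that $\mathrm{err}\to0$, the second largest eigenvalue of $P$ stays bounded away from $1$, and $\|t_i\|\le D$ for a known constant $D$. Then poses $\hat T_i$ can be computed in polynomial time such that, in probability,*

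$$\min_{T_0\in SE(3)}\sum_i\pi_i\|\hat T_i-T_iT_0\|_F^2\to0.$$

### 5.2. Ablation Study

We now show why the ingredients of Theorem 2 are needed. In all examples, translations are zero and the $R_i$ are independent Haar rotations.

**Bounded degree.** Replace each correct input by a Haar rotation with probability $1/2$. Then $r^{\rm bip}=0$ by Proposition 3. If the average degree equals $d$, at least half of the vertices have degree at most $2d$. With probability at least $4^{-d}$, such a vertex has only outliers, and its pose is then independent of the data. Every estimator therefore has error at least $4^{-d}/(Cd)$.

**No global layer.** If the input is $R_jN_{ij}R_i^T$, with errors independent of the poses, then the inputs on any forest are Haar rotations independent of the errors. On graphs of large girth, a bounded neighborhood of an edge thus says nothing about its error.

**A single benchmark.** Let the input be $R^{\rm in}_{ij}=R_jSR_i^T$ for a fixed half-turn $S$. No input is correct, yet $R^{\rm in}_{aj}R^{\rm in}_{ia}=R_jR_i^T$, so $r^{\rm all}=0$. Take a rotation $O$ that does not commute with $S$. Replacing $R_i$ by $R_iO$ on one side and $R_j$ by $R_jSOS$ on the other is a hidden symmetry. Hence $r^{\rm bip}>0$.

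**Weights or losses only.** A *loss of order $k$* is a sum of bounded measurable terms, each depending on the candidate poses and the measurements of at most $k$ scans.

**Proposition 5.** *For every $k\ge2$ and prime $p>k$, there is a noise model with $r^{\rm bip}=0$ and the following properties.*

1. *For any positive weights on a connected graph, the rotation synchronization layer of [10] returns a wrong relative rotation on each edge with probability $1-p^{-2}$.*
2. *There is a random solution, also wrong on each edge with probability $1-p^{-2}$, whose expected loss equals that of the ground truth for every loss of order $k$.*

## 6. Conclusions

We have shown that, under exchangeable noise, every fixed view graph of large average degree can efficiently simulate a small complete bipartite scene. As a result, the best edge error attainable on all such graphs can be learned in polynomial time.

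Several questions remain. The degree required by Theorem 1 is exponential in $k^2\log q$, and the value of $k$ needed for a given accuracy depends on the noise model. Better bounds may hold for particular matchers. We also do not cover view graphs selected using the scan states, except through failure flags on a fixed set of attempted pairs.

## A. Overview

Section B.1 collects notation and states three key lemmas. Sections B.2 to B.5 prove the results of Section 4. Sections B.6 to B.8 prove those of Section 5. Section B.9 proves the key lemmas.

## B. Proofs of Propositions and Theorems

### B.1. Notations and Key Lemmas

Propositions 1 and 2 and Theorem 1 are trivial if $\delta>1$, so we assume $\delta\le1$. In their proofs and in the lemmas we condition on $\omega$. No bound depends on it.

The assumption on the average degree gives

$$\sum_i\frac{\pi_i}{d_i}\le\frac1d,\qquad \sum_i\frac{\pi_i}{\sqrt{d_i}}\le\frac1{\sqrt d},\qquad \max_i\pi_i\le\frac1d.\tag{3}$$

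Let $\mathcal W$ be the integral operator with kernel $W$, on $L^2$ of the law of $Z_1$. It is self-adjoint, and its eigenpairs $(\lambda_r,\phi_r)$ satisfy $\sum_r\lambda_r^2\le1$. With $w_z=W(\cdot,z)$, we have

$$\|w_z\|\le1,\qquad A(z,z')=w_z^*\mathcal Ww_{z'}.$$

We use three standard inequalities. Below, $\sigma_j$ are independent uniform signs.

* **Grothendieck** [6, 19]. For vectors $x_a,y_b$ in the unit ball of a complex Hilbert space, $|\sum D_{ab}x_a^*y_b|\le2\sup_{|f_a|,|g_b|\le1}|\sum D_{ab}f_ag_b|$.
* **Symmetrization** [14]. For independent bounded processes $h_j$, we have $\mathbb E\sup_u|\sum_j(h_j(u)-\mathbb Eh_j(u))|\le2\,\mathbb E\sup_u|\sum_j\sigma_jh_j(u)|$.
* **Contraction** [14, Theorem 4.12]. If the real functions $\psi_j$ are $L$-Lipschitz and vanish at $0$, then over any bounded set of real vectors $x$, we have $\mathbb E\sup_x|\sum_j\sigma_j\psi_j(x_j)|\le2L\,\mathbb E\sup_x|\sum_j\sigma_jx_j|$.

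In the first two lemmas, $f$ and $g$ range over complex functions on the vertices with modulus at most $1$.

**Lemma 1.** *Let $Q\in\{P,P^2\}$. For $j$ in a set of vertices, let $(a_{j\cdot},b_{j\cdot})$ be pairs of random rows, independent across $j$, with entries of modulus at most $1$. Put $\alpha_j=\sum_iQ_{ji}a_{ji}f_i$ and $\beta_j=\sum_lP_{jl}b_{jl}g_l$. Then*

$$\mathbb E\sup_{f,g}\Big|\sum_j\pi_j\big(\alpha_j\beta_j-\mathbb E[\alpha_j\beta_j]\big)\Big|\le Cd^{-1/2}.$$

**Lemma 2.** $\ \mathbb E\sup_{f,g}\big|\mathbb E_{\rm walk}\,f_{v_0}g_{v_3}(\Pi-A_{v_0v_3})\big|\le C\delta.$

**Lemma 3.** *Complex matrices of equal size satisfy $\|M-M'\|\le C\|M^{[3]}-M'^{[3]}\|_F^{1/3}$.*

### B.2. Proof of Proposition 1

Factor $X^+$ and $X^-$ and concatenate the factors. This gives

$$X_{ab}=u_a^*Ju_b,\qquad |u_a|^2=X^+_{aa}+X^-_{aa}\le1,$$

where $J$ is diagonal with entries $\pm1$.

Let $\mathcal W_\pm$ be the positive and negative parts of $\mathcal W$. The matrices $A^\pm_{ab}=w_{Z_a}^*\mathcal W_\pm w_{Z_b}$ are feasible for (2). Their difference is $A$, and $\mathbb E(A^+_{aa}+A^-_{aa})=\sum_r|\lambda_r|^3\le1$.

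For each walk, with $X$ and $A$ evaluated at $(v_0,v_3)$,

$$|\Pi-X|^2-|\Pi-A|^2=|X-A|^2-2\operatorname{Re}\big[(\Pi-A)\overline{(X-A)}\big].$$

Both $\overline X$ and $\overline A$ are matrices of inner products of vectors in a unit ball. By Grothendieck's inequality and Lemma 2, the walk average of the last term has expected modulus at most $C\delta$. Comparing objective values gives

$$\mathbb E|X_{v_0v_3}-A_{v_0v_3}|^2+\sqrt\delta\ \mathbb E\sum_a\pi_a|u_a|^2\le\sqrt\delta\sum_r|\lambda_r|^3+C\delta.$$

This proves the proposition. It also shows that

$$\mathbb E\sum_a\pi_a|u_a|^2\le\sum_r|\lambda_r|^3+C\sqrt\delta.\tag{4}$$

∎

### B.3. Proof of Proposition 2

Let $\epsilon=\delta^{1/4}$ and $\theta=\epsilon^{1/5}$. Keep the indices $r$ with $|\lambda_r|\ge\theta$. There are at most $\theta^{-2}$ of them. On these indices define

$$\Phi_a=(\lambda_r^{-1}\phi_r^*w_{Z_a})_r,\qquad \Lambda=\operatorname{diag}(\lambda_r^3),\qquad \Sigma=\operatorname{sign}\Lambda.$$

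Almost surely, $\Phi_a=(\overline{\phi_r(Z_a)})_r$. The spectral decomposition gives

$$|\Phi_a|\le\theta^{-1},\qquad \mathbb E\,\Phi_a\Phi_a^*=\mathrm{Id},\qquad |A_{ab}-\Phi_a^*\Lambda\Phi_b|\le\theta.$$

It also gives $\sum_r|\lambda_r|^3\le\operatorname{tr}|\Lambda|+\theta$, and $\mathbb E\,\Phi_aA_{ab}\Phi_b^*=\Lambda$ for $a\ne b$.

Define the neighborhood averages

$$U_j=\operatorname*{avg}_{a\sim j}u_a\Phi_a^*,\qquad G_j=\operatorname*{avg}_{a\sim j}\Phi_a\Phi_a^*.$$

From now on, $j\sim\pi$, and $i,a,b$ are independent uniform neighbors of $j$. We have $\|U_j\|_F\le\theta^{-1}$. By independence of the states and (3),

$$\mathbb E\|G_j-\mathrm{Id}\|_F\le\theta^{-2}d^{-1/2}.\tag{5}$$

**Step 1: information from walks of length three.** We have

$$U_j^*JU_i=\operatorname*{avg}_{a\sim j,\ c\sim i}\Phi_aX_{ac}\Phi_c^*.$$

The walk $(a,j,i,c)$ is stationary. By Proposition 1, replacing $X$ by $A$ costs at most $C\theta^{-2}\epsilon$ in expected Frobenius norm.

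The matrices $\Phi_aA_{ac}\Phi_c^*-\Lambda$ have Frobenius norm at most $2\theta^{-2}$. Two of them have zero expected inner product if their four indices are distinct. The indices fail to be distinct with probability at most $C(1/d_i+1/d_j)$. Using (3), we obtain

$$\mathbb E\|U_j^*JU_i-\Lambda\|_F\le C\theta^{-2}\epsilon.\tag{6}$$

**Step 2: the trace bound forces near equality.** Put

$$\beta=\mathbb E|u_a-U_j\Phi_a|^2,\qquad \alpha=\tfrac12\mathbb E\|U_j-JU_i\Sigma\|_F^2.$$

Expand the first square and use (4) and (5):

$$\beta=\mathbb E|u_a|^2-2\mathbb E\|U_j\|_F^2+\mathbb E\operatorname{tr}(U_jG_jU_j^*)\le\operatorname{tr}|\Lambda|-\mathbb E\|U_j\|_F^2+\theta+C\theta^{-4}\epsilon.$$

Expand the second and use (6) with $\|\Sigma\|_F\le\theta^{-1}$:

$$\alpha=\mathbb E\|U_j\|_F^2-\operatorname{Re}\mathbb E\operatorname{tr}(U_j^*JU_i\Sigma)\le\mathbb E\|U_j\|_F^2-\operatorname{tr}|\Lambda|+C\theta^{-3}\epsilon.$$

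Adding the two bounds gives $\alpha+\beta\le C\theta$.

**Step 3: removing the alternating part.** Let $\Delta_j=U_j-JU_j\Sigma$. Then

$$\Delta_i+\Delta_j=(U_j-JU_i\Sigma)+(U_i-JU_j\Sigma).$$

By the definition of $\gamma$,

$$2\gamma\,\mathbb E\|\Delta_j\|_F^2\le\mathbb E\|\Delta_i+\Delta_j\|_F^2\le8\alpha.$$

Since $U_j-U_i=(U_j-JU_i\Sigma)-\Delta_i$, it follows that $\mathbb E\|U_j-U_i\|_F^2\le C\theta/\gamma$. Averaging over $b$ and using (5),

$$\mathbb E|(U_j-U_i)\Phi_b|^2=\mathbb E\operatorname{tr}\big[(U_j-U_i)G_j(U_j-U_i)^*\big]\le C\theta/\gamma.$$

**Step 4: conclusion.** By Steps 2 and 3, both $u_a-U_j\Phi_a$ and $u_b-U_i\Phi_b$ have mean square at most $C\theta/\gamma$. Also, $|u_b|\le1$ and $\mathbb E|U_j\Phi_a|^2\le C$. Cauchy–Schwarz gives

$$\mathbb E|X_{ab}-\Phi_a^*U_j^*JU_i\Phi_b|\le C\sqrt{\theta/\gamma}.$$

By (6), replacing $U_j^*JU_i$ by $\Lambda$ costs at most $C\theta^{-4}\epsilon=C\theta$. Replacing $\Phi_a^*\Lambda\Phi_b$ by $A_{ab}$ costs at most $\theta$. Hence

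$$\mathbb E|X_{ab}-A_{ab}|\le C\gamma^{-1/2}\delta^{1/40}.$$

The claim follows because $|X_{ab}-A_{ab}|\le2$ and $(a,j,b)$ is a stationary walk. ∎

### B.4. Proof of Theorem 1

We may assume $\mu\le1$. Note that $1/K\le\delta^{1/2}\le\mu$.

Let $\mathcal D$ be the event that $i$, $j$ and all vertices drawn in step 1 are distinct. It is independent of the data. By (3), $\Pr(\mathcal D^c)\le CK^2/d\le C\delta$.

**Accuracy of the completed block.** On $\mathcal D$, fix a label and let $M=K^{-1}B_{I,I'}$. This matrix is built from the unaltered measurements, observed or not. In mode all, set its diagonal to zero.

For distinct vertices $a\in I$ and $b\in I'$,

$$KM^{[3]}_{ab}=\operatorname*{avg}_{b'\in I',\,a'\in I}B_{ab'}B_{b'a'}B_{a'b}.$$

Condition on $Z_a$ and $Z_b$. A term with four distinct vertices has mean $A_{ab}$. Two such terms with disjoint intermediate vertices are independent. These cases cover all but a $C/K$ fraction of the pairs of terms, so

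$$\mathbb E|KM^{[3]}_{ab}-A_{ab}|^2\le C/K.$$

In mode bip, an entry of $I$ and an entry of $I'$ are the endpoints of a stationary walk of length three. In mode all, entries at different positions are the endpoints of one of length two. The diagonal in mode all contributes at most $C/K$ to the squared Frobenius norm below. Propositions 1 and 2 therefore give

$$\mathbb E\big[\mathbf 1_{\mathcal D}\|M^{[3]}-\hat M^{[3]}\|_F^2\big]\le C\mu.$$

By Lemma 3 and Jensen's inequality, $\mathbb E[\mathbf 1_{\mathcal D}\|M-\hat M\|]\le C\mu^{1/6}$.

Let $H^0(y)$ be the indicator matrix of the true label $y$ on $I\times I'$. In mode all, give the diagonal one fixed label, which changes each operator norm by at most $1$. Taking entrywise real or imaginary parts does not increase the operator norm, and $H^0$ is feasible in step 3. Hence

$$e:=K^{-1}\sum_y\|H(y)-H^0(y)\|\quad\text{satisfies}\quad\mathbb E[\mathbf 1_{\mathcal D}\,e]\le Cq\mu^{1/6}.\tag{7}$$

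**Comparison with an ideal run.** Condition on the data, on $i$ and on the lists. In mode bip, also condition on $j$. In mode all, the position of $j$ remains uniform, and $H$ does not depend on it. The *ideal run* performs steps 4 and 5 with $H^0$ in place of $H$.

Fix an output pattern. Its probability is an average, over independent uniform positions, of a product of factors in $[0,1]$. A copied label contributes a factor that depends on at most one position. A sampled label $y$ contributes an entry of $H(y)$. In mode all, we also insert an arbitrary factor of modulus at most $1$ that depends on the position of scan 2.

Replace the factors $H(y)$ by $H^0(y)$ one at a time. In each replacement, fix all positions except the two involved. The change then has the form

$$K^{-2}f^T\big(H(y)-H^0(y)\big)g,\qquad \|f\|_\infty,\|g\|_\infty\le1,$$

so its modulus is at most $e$.

There are at most $k^2$ replacements and $q^{k(k-1)/2}$ patterns. Thus the joint laws of scan 2 and the output in the two runs differ in total variation by at most $k^2q^{k(k-1)/2}e$.

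Couple the two runs maximally, and let $a_1,\dots,a_k$ be the vertices of the ideal run. Outside $\mathcal D$, use the vertices of the actual run. The law of this tuple given the data is fixed by steps 1 and 4. It is therefore independent of the data, and its marginals equal $\pi$.

On $\mathcal D$, the ideal run has distinct vertices and outputs $(Y_{a_sa_t})$, unless two positions coincide or a copied edge was altered. The first event has probability at most $k^2/K$. Each of the $k-1$ copied edges is uniform, so the second has probability at most $k\eta$. Adding these bounds and using (7) proves the theorem. ∎

### B.5. Proof of Theorem 2

Fix a mode, and let $r$ be its benchmark. Let $\mathcal R(f)$ be the error of $f\in\mathcal F_k$ on a true $k$-scan scene, and let $r_k=\min_{\mathcal F_k}\mathcal R$.

Any measurable estimator can be approximated in probability by one that takes finitely many values $\tau_l$. Its level sets can in turn be approximated by events that depend on finitely many bits. Since $\ell$ is a bounded metric, $r_k\to r$.

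By Theorem 1, we can couple the training examples with $N$ independent true $k$-scan examples so that each differs with probability at most $\varepsilon$. When a tuple has a repeated vertex, we use a fresh true example in its place. Differing examples change every empirical loss by at most their fraction, whose expectation is at most $\varepsilon$.

We have $\log|\mathcal F_k|\le2^{k^3}\log k$. By Hoeffding's maximal inequality [3], the expected largest deviation from $\mathcal R$ on the true examples is at most $C(2^{k^3}\log k/N)^{1/2}$. Applying Theorem 1 once more to the test scene gives

$$\mathrm{err}\le r_k+C\varepsilon+C\big(2^{k^3}\log k/N\big)^{1/2}.\tag{8}$$

Our $k$ tends to infinity, while $k^22^{k^3}$ grows more slowly than any power of $\min(N,1/\delta)$. This proves parts 1 and 2.

For part 4, perform the runs and their couplings independently given the data. The $N$ tuples are then independent of each other and of the data. By (3), two different tuples share a vertex with probability at most $N^2k^2/d\le C\varepsilon$. Without a scene variable, disjoint tuples yield independent examples. Hence (8) still holds.

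For part 3, fix a directed edge $(i,j)$. Rename the scans so that $i=1$ and $j=2$. In a bipartite graph, do so with one side odd and the other even. The estimate is then a randomized function of $(Y_{st})_{\mathcal P_\infty}$, so its error is at least the corresponding benchmark. ∎

### B.6. Proof of Proposition 3

Suppose there is a hidden symmetry, with $\nu_1=\nu_2$ in mode all. Draw $(Z_a,Z_a')$ independently, from $\nu_1$ for odd $a$ and from $\nu_2$ for even $a$. Draw the measurements $Y$ on $\mathcal P_\infty$ from their common conditional laws. Both $(Z,Y)$ and $(Z',Y)$ follow the model. By the triangle inequality, $2r\ge\mathbb E\,\ell(T_{12}^\star,T_{12}^{\star\prime})>0$.

Conversely, suppose $r>0$. Let $Z'$ be a conditionally independent copy of the sequence $Z$ given $Y$. Then $T_{12}^{\star\prime}$ is a randomized estimator, so it differs from $T^\star_{12}$ with positive probability.

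The pairs $(Z_a,Z'_a)$ are exchangeable in mode all. In mode bip, they are exchangeable separately among odd and among even indices. By de Finetti's theorem [12], they are conditionally independent, with random laws $\nu_1$ on odd indices and $\nu_2$ on even indices. In mode all, $\nu_1=\nu_2$. By the law of large numbers, each marginal of $\nu_1$ and $\nu_2$ is almost surely the law of $Z_1$.

Fix a Borel set $D$ and put $\kappa(z,z')=\mathcal K(z,z')(D)$. Consider the first $h$ odd indices $a$ and the first $h$ even indices $b$. By Hoeffding's inequality and a union bound over $4^h$ rectangles, the sums of

$$\mathbf 1\{Y_{ab}\in D\}-\kappa(Z_a,Z_b)$$

over rectangles are uniformly $o(h^2)$, almost surely. The same holds with $Z'$, and hence for the difference $\kappa(Z_a,Z_b)-\kappa(Z'_a,Z'_b)$.

Apply this to the rectangle defined by $(Z_a,Z_a')\in S_1$ and $(Z_b,Z_b')\in S_2$. By the law of large numbers, the difference has zero $\nu_1\otimes\nu_2$ integral over $S_1\times S_2$. Let $D,S_1,S_2$ range over countable generating algebras. It follows that, almost surely, the two conditional laws agree $\nu_1\otimes\nu_2$-almost everywhere. Thus $(\nu_1,\nu_2)$ is a hidden symmetry with positive probability. ∎

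### B.7. Proof of Proposition 4

This is a standard spectral argument (cf. [2]). Limits are in probability, and norms of functions on vertices are taken in $L^2(\pi)$. Keep one direction of each edge, and project $\hat t_{ij}$ onto the ball of radius $2D$. The edge errors then tend to zero in mean square.

Consider the energy $\operatorname{avg}_{(i,j)}|f_j-\hat R_{ij}f_i|^2$ of a vector field $f$. It tends to zero on the unit sphere of the three-dimensional space $\{(R_ix)_i\}$. Hence it tends to zero on the three lowest orthonormal eigenvectors.

For such an eigenvector, $\big||f_j|-|f_i|\big|\le|f_j-\hat R_{ij}f_i|$. The spectral gap then gives $|f|\to1$ in $L^2(\pi)$. Therefore

$$\operatorname{avg}|(\hat R_{ij}-R^\star_{ij})f_i|^2\le2\operatorname{avg}\|\hat R_{ij}-R^\star_{ij}\|^2+8\operatorname{avg}(|f_i|-1)^2\to0.$$

So $\operatorname{avg}|R_j^Tf_j-R_i^Tf_i|^2\to0$, and $R_i^Tf_i$ is asymptotically constant. The three eigenvectors thus form blocks close to $R_iO$ for an orthogonal matrix $O$. Project each block onto $O(3)$. Change the sign of one eigenvector, if needed, so that the $\pi$-majority of the determinants is positive. Projecting onto $SO(3)$ gives $\hat R_i-R_iO\to0$, with $O\in SO(3)$.

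Finally, $c_i=R_i^Tt_i$ satisfies $c_j-c_i=R_j^Tt^\star_{ij}$. Let $\hat c$ be the mean-zero least squares solution of $\hat c_j-\hat c_i=\hat R_j^T\hat t_{ij}$. Least squares is an orthogonal projection, so the edge differences of $\hat c-O^Tc$ tend to zero in mean square. By the spectral gap, $\hat c-O^Tc$ is asymptotically a bounded constant. Set $\hat t_i=\hat R_i\hat c_i$. ∎

### B.8. Proof of Proposition 5

The construction uses Shamir's secret sharing [20]. Let $Q$ be a rotation by $2\pi/p$. Each scan draws a uniform polynomial $f_i$ of degree less than $k$ over $\mathbb F_p$. Put $h_i=f_i(0)$ and $\tilde R_i=Q^{h_i}R_i$. A measurement consists of

$$R^{\rm in}_{ij}=\tilde R_j\tilde R_i^T\quad\text{and}\quad\big(\xi_{ij},f_i(\xi_{ij}),f_j(\xi_{ij})\big),$$

where $\xi_{ij}$ is a uniform nonzero field element.

With infinitely many neighbors, a scan reveals $f_i$ at $p-1\ge k$ points. This determines $h_i$. Since $R_jR_i^T=Q^{-h_j}R^{\rm in}_{ij}Q^{h_i}$, we have $r^{\rm bip}=0$.

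The input rotations are exactly cycle-consistent. For any positive weights, the layer of [10] therefore reproduces them. An input is almost surely wrong unless $h_i=h_j=0$. This proves part 1.

For part 2, let $R_i'=Q^{-h_i'}\tilde R_i$, with independent uniform $h'_i\in\mathbb F_p$. Its relative rotation is almost surely wrong unless $h_i'=h_i$ and $h_j'=h_j$. The $\tilde R_i$ are Haar rotations independent of the polynomials. Among any $k$ scans, each $f_i$ is evaluated at no more than $k-1$ nonzero points. The values $h_i$ of these scans are therefore uniform and independent of their measurements and their $\tilde R_i$. So each term of the loss has the same law at $R'$ as at $R$. ∎

### B.9. Proofs of Key Lemmas

**Proof of Lemma 1.** By splitting $a,b,f,g$ into real and imaginary parts, we may assume that they are real. Symmetrize, and then condition on all rows. We have $|\alpha_j|,|\beta_j|\le1$ and

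$$4\alpha_j\beta_j=(\alpha_j+\beta_j)^2-(\alpha_j-\beta_j)^2.$$

The function $x\mapsto x^2/\pi_j$ is $4$-Lipschitz on $[-2\pi_j,2\pi_j]$. Contraction, applied to $x_j=\pi_j(\alpha_j\pm\beta_j)$, bounds the quantity in the lemma by

$$C\,\mathbb E\sup_f\Big|\sum_j\sigma_j\pi_j\alpha_j\Big|+C\,\mathbb E\sup_g\Big|\sum_j\sigma_j\pi_j\beta_j\Big|.$$

By reversibility, $\pi_jQ_{ji}=\pi_iQ_{ij}$. The first expectation therefore equals

$$\sum_i\pi_i\,\mathbb E\Big|\sum_j\sigma_jQ_{ij}a_{ji}\Big|\le\sum_i\pi_i\|Q_{i\cdot}\|_2.$$

Now $\|P_{i\cdot}\|_2=d_i^{-1/2}$ and $\|(P^2)_{i\cdot}\|_2\le\sum_lP_{il}d_l^{-1/2}$. In both cases, (3) bounds the sum by $d^{-1/2}$. The second expectation is bounded in the same way. ∎

**Proof of Lemma 2.** The walk uses an altered edge with probability at most $3\eta$. It repeats a vertex with probability at most $3/d$. At a cost of $C\delta$, we may therefore use the unaltered data and keep only walks with distinct vertices.

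Assign each vertex independently and uniformly to one of four classes $V_0,\dots,V_3$. A walk with distinct vertices has $v_s\in V_s$ for all $s$ with probability $4^{-4}$. By Jensen's inequality, it suffices to prove the bound for a fixed partition, summing only over such walks. We remove the two inner vertices in turn.

First, condition on the states in $V_0\cup V_2$. For $j\in V_1$, put

$$a_{ji}=B_{ij}\mathbf 1_{V_0}(i),\qquad b_{jl}=B_{jl}\mathbf 1_{V_2}(l).$$

These rows depend only on $Z_j$ and the pair variables joining $j$ to $V_0\cup V_2$. They are thus independent across $j$. The last step of the walk enters through the function

$$g'_l=\sum_{s\in V_3}P_{ls}B_{ls}g_s,$$

which has modulus at most $1$ and is covered by the supremum in Lemma 1. With $Q=P$, that lemma replaces $B_{v_0v_1}B_{v_1v_2}$ by $W_2(Z_{v_0},Z_{v_2})$ at cost $Cd^{-1/2}$. Here $W_2(z,z')=\mathbb E[W(z,Z_1)W(Z_1,z')]$.

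Next, condition instead on the states in $V_0\cup V_3$. For $j\in V_2$, put

$$a_{ji}=W_2(Z_i,Z_j)\,\mathbf 1_{V_0}(i)\,\frac{\sum_{s\in V_1}P_{js}P_{si}}{(P^2)_{ji}},\qquad b_{jl}=B_{jl}\mathbf 1_{V_3}(l),$$

with $0/0=0$. These rows are again independent across $j$ and bounded by $1$. With $Q=P^2$, Lemma 1 replaces $W_2(Z_{v_0},Z_{v_2})B_{v_2v_3}$ by its conditional mean $A_{v_0v_3}$, at the same cost. ∎

**Proof of Lemma 3.** Let $S$ and $S'$ be the Hermitian dilations of $M$ and $M'$. Then $S^3$ and $S'^3$ are the dilations of $M^{[3]}$ and $M'^{[3]}$.

For $s>0$, let $\psi(x)$ be the real cube root of $x$ when $|x|\ge s^3$, and $x/s^2$ otherwise. This function is $s^{-2}$-Lipschitz, and $|\psi(x^3)-x|\le s$.

If $(x_a,e_a)$ and $(x'_b,e'_b)$ are the eigenpairs of $S^3$ and $S'^3$, then

$$\|\psi(S^3)-\psi(S'^3)\|_F^2=\sum_{a,b}|\psi(x_a)-\psi(x'_b)|^2\,|e_a^*e'_b|^2\le s^{-4}\|S^3-S'^3\|_F^2.$$

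It follows that

$$\|M-M'\|=\|S-S'\|\le2s+\sqrt2\,s^{-2}\|M^{[3]}-M'^{[3]}\|_F.$$

Optimizing over $s$ completes the proof. ∎
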